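# Modal Linear Regression under an Iteration Budget: Exact Frontier of IRLS and Its Optimal Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modal linear regression (MLR) fits a linear model to a conditional mode and is commonly computed by iteratively reweighted least squares (IRLS). Yamasaki and Tanaka recommended the Biweight kernel for accuracy and the Epanechnikov kernel for speed. We treat the two criteria as one problem: how small can the error be after $T$ iterations on $n$ samples, if the kernel and the bandwidth may change at every iteration? First, for $T\sim\tau n^{2/7}$, we prove that the least mean squared error is asymptotic to $R(\tau)n^{-4/7}$, where $R$ is given by an explicit variational formula. The Epanechnikov kernel with a varying bandwidth attains this frontier at every budget, and the usual smooth kernels need a fixed fraction more iterations for the same accuracy. As $\tau$ grows, the frontier approaches the error of the optimal Biweight estimator, and under heteroscedasticity it can fall strictly below it. Secondly, for smaller budgets, we prove that the least error is of order $1/T$, even when the kernels are chosen after seeing the data. We find the exact constant for each kernel, and only the Epanechnikov kernel minimizes it.

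**Index Terms:** Modal linear regression, IRLS, iteration complexity, bandwidth annealing, optimal kernel, Epanechnikov kernel, Biweight kernel, modal EM

## I. Introduction

Modal linear regression (MLR) [2]–[4] models the most probable value of a response as a linear function of covariates. It remains consistent when the noise is skewed and heteroscedastic. Its parameter is estimated by maximizing a kernel-based objective function, commonly by iteratively reweighted least squares (IRLS). The modal EM algorithm (MEM) of [4] with a Gaussian kernel is a special case of IRLS.

Yamasaki and Tanaka [1] asked which kernel is the most accurate and which is the fastest. They showed that the Biweight kernel minimizes the asymptotic mean squared error (AMSE) of the exact maximizer. For speed they gave a partial answer: IRLS with the Epanechnikov kernel stops after finitely many iterations, and it was the fastest in their experiments. Their argument bounds the number of iterations by $2^n$ and does not compare kernels. In this paper we study a question that contains both of theirs: "how small can the error be after $T$ iterations?"

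In Section III, we determine the least mean squared error (MSE) over all schedules of kernels and bandwidths when $T\sim\tau n^{2/7}$. This frontier is attained by the Epanechnikov kernel alone. The reason is that a varying bandwidth makes the final iterate behave like the maximizer for a mixture of the kernels used, and the Biweight kernel is such a mixture. In particular, annealed Epanechnikov IRLS comes arbitrarily close to the Biweight AMSE, and sometimes beats it, with a vanishing fraction of the iterations that fixed-bandwidth Biweight IRLS needs.

In Section IV, we prove a speed limit for $T=o(n^{2/7})$. It holds even for schedules chosen with knowledge of the data and of the true parameter. It shows that IRLS needs order $n^{2/7}$ iterations to reach the statistical rate, and it gives a computational criterion for kernels that parallels the AMSE criterion of [1].

Section V evaluates examples, and Section VI concludes. All proofs are in the Appendix.

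## II. Existing Research on MLR and IRLS

Let $(x_i,y_i)_{i=1}^n$ be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, with $p$ fixed. Given $X=x$, the error $\varepsilon=Y-\tilde\theta^\top X$ has a density $f(\cdot|x)$ with mode $0$. Put
$$C=\mathrm E[f(0|X)XX^\top],\qquad H=-\mathrm E[f''(0|X)XX^\top],\qquad b=\mathrm E[f'''(0|X)X],$$
and let $\bar\beta=H^{-1}b$ and $\Sigma=H^{-1}CH^{-1}$.

The MLR estimator maximizes $\sum_iK_h(y_i-\theta^\top x_i)$, where $K_h(u)=K(u/h)/h$. For $h=\eta n^{-1/7}$, its AMSE is $n^{-4/7}$ times
$$\frac{\eta^4U^2\|\bar\beta\|^2}{4}+\frac{V\operatorname{tr}\Sigma}{\eta^3},\qquad U=\int u^2K,\quad V=\int (K')^2.\tag{1}$$
Using [5], it was shown in [1] that the Biweight kernel minimizes (1) among non-negative kernels. See [6] for multivariate and higher-order versions. We write $R_B$ for the minimum of (1) and $\eta_B$ for the minimizing $\eta$ of the Biweight kernel.

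Following [1], a continuous probability density $K(u)=k(u^2)$ with $k$ convex and non-increasing is called a quadratically minorizable (QM) kernel. The *weight* of $K_h$ is $w(u)\propto-K_h'(u)/u$, where at a kink the derivative is taken from the side of the origin. One iteration of IRLS is
$$\theta^+=\Big(\sum_i w(y_i-\theta^\top x_i)x_ix_i^\top\Big)^{-1}\sum_i w(y_i-\theta^\top x_i)y_ix_i.\tag{2}$$
We set $\theta^+=\theta$ if the matrix is singular. For a QM kernel, (2) never decreases the objective function [1].

Most results on speed concern the closely related mean shift algorithm on a fixed data set. They include finite termination for the Epanechnikov kernel [7] and convergence rates for smooth kernels [8], [9]. It is also known that mean shift follows a gradient flow with steps of order $h^2$ [10]. Decreasing bandwidths were used in [11] to seek a global mode.

Closest to Section IV is the work of Pesme et al. [12]. They proved an $O(\log k/k)$ error bound for a related recursion, which applies exact Gaussian denoisers of variance proportional to $1/k$. That bound involves no sampling error and concerns one kernel and one schedule. We know of no earlier lower bound over all schedules, and no earlier determination of the trade-off between iterations and statistical error.

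## III. Budget-Constrained Asymptotics and Optimal Kernel

### A. Schedules and Their Error

We assume the following throughout.

- **(A1)** $X$ is bounded, and $C$ and $H$ are positive definite.
- **(A2)** $f(\cdot|x)$ is three times continuously differentiable, $f,f',f'',f'''$ are uniformly bounded, and $\sup_x|f'''(u|x)-f'''(0|x)|\to0$ as $u\to0$.
- **(A3)** Let $\Lambda=C^{-1}H=\sum_k\lambda_kP_k$ be the spectral decomposition, with distinct eigenvalues $\lambda=\lambda_1<\lambda_2<\cdots$, and let $g=C^{-1}b$. Then $P_1g\ne0$.

If $\varepsilon$ is independent of $X$, then $\Lambda=\lambda I$. In this case (A3) says only that $b\neq0$, which is also needed for (1) to have a minimum.

We normalize a bounded weight to be a probability density. It is symmetric and unimodal, so Khintchine's representation [13] gives
$$w(u)=\int\frac{\mathbb 1\{|u|\le h\}}{2h}\,\nu(dh)\tag{3}$$
for a probability measure $\nu$ on $(0,\infty)$. Point masses correspond to Epanechnikov kernels. We write
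$$a=\int u^2w=\frac13\int h^2d\nu,\qquad m=\int u^4w=\frac15\int h^4d\nu,\qquad \varrho(w)=\frac1m\int|u|^5w.$$

**Definition 1 (schedule).** Fix any sequence $\rho_n\to0$ with $\rho_n\ge1/\log n$. A weight is *admissible* if $w(0)\le\sqrt n$ and $\varrho(w)\le\rho_n$. A *schedule* is a sequence $\sigma=(w_1,\dots,w_T)$ of admissible weights. It produces $\theta_t$ from $\theta_{t-1}$ by (2) with $w=w_t$.

A QM kernel is *regular* if its weight is bounded and has a finite fifth absolute moment. For a regular $K$, admissibility of $K_h$ means $c\,n^{-1/2}\le h\le c'\rho_n$, with constants depending on $K$. A *$K$-schedule* uses only rescalings of $K$.

For a deterministic schedule, define
$$\mathrm{MSE}_n(\sigma)=\sup_{\|\theta_0-\tilde\theta\|\le r}\mathrm E\min\{\|\theta_T-\tilde\theta\|^2,1\}.$$
Here $r>0$ is any sufficiently small constant, the threshold depending only on the distribution. The truncation guards against rare, nearly singular matrices in (2).

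### B. Frontier and Optimal Kernel

An iteration with weight $w$ contracts the error by about $e^{-a\Lambda}$ and adds a bias of about $mg/6$. It is therefore natural to index an iteration by the sum $s$ of the values of $a$ over all later iterations. An Epanechnikov iteration with bandwidth $h$ occupies a length $h^2/3$ on this scale.

**Definition 2 (frontier).** A *path* is a measurable function $\eta:(0,\infty)\to(0,\infty)$ with $\int e^{-\lambda s}(\eta^2+\eta^{-2})\,ds<\infty$. Its cost, bias and variance are
$$\mathcal T(\eta)=\int_0^\infty\frac{3\,ds}{\eta(s)^2},\qquad \beta(\eta)=\frac1{10}\int_0^\infty\eta(s)^2e^{-s\Lambda}g\,ds,$$
$$v(\eta)=\frac32\int_0^\infty\!\!\int_0^\infty\frac{\operatorname{tr}(e^{-(s+s')\Lambda}C^{-1})}{\max\{\eta(s),\eta(s')\}^3}\,ds\,ds'.$$
With $J=\|\beta\|^2+v$, the *frontier* is
$$R(\tau)=\inf\{J(\eta):\mathcal T(\eta)\le\tau\}.$$

A path prescribes the Epanechnikov bandwidth $\eta(s)n^{-1/7}$ at position $s$, where $s=0$ is the last iteration. Our main theorem states that no combination of QM kernels does better than the best path.

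**Theorem 1.** *Let $T_n/n^{2/7}\to\tau\in(0,\infty)$. Then*
$$\lim_{n\to\infty}n^{4/7}\inf_\sigma\mathrm{MSE}_n(\sigma)=R(\tau),$$
*where the infimum is over all deterministic schedules of length at most $T_n$. The limit is the same if the infimum is restricted to Epanechnikov schedules.*

The usual smooth kernels cannot replace the Epanechnikov kernel without a loss of time. The next theorem applies to the Biweight, Triweight, Cosine, Gaussian, Logistic and Sech kernels.

**Theorem 2.** *Let $K$ be a regular kernel whose weight has a continuous negative derivative on some interval. For every $\tau>0$ and $T_n\sim\tau n^{2/7}$, there is $\tau'\in(0,\tau)$ such that*
$$\liminf_{n\to\infty}n^{4/7}\inf_\sigma\mathrm{MSE}_n(\sigma)\ge R(\tau'),$$
*where the infimum is over deterministic $K$-schedules of length at most $T_n$.*

Thus the Epanechnikov kernel matches the best accuracy of $K$ with a fraction $\tau'/\tau<1$ of its iterations. The proofs are in Appendices B and C. They use the relaxation and bang-bang ideas of optimal control [14].

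### C. Comparison with the Biweight Estimator

The frontier is non-increasing, so it has a limit $R(\infty)$.

**Theorem 3.**

1. *Always $R(\infty)\le R_B$.*
2. *If $\Lambda=\lambda I$, then $R(\tau)>R_B$ for all $\tau$, and*
$$\lim_{\tau\to\infty}\tau^{-1}\log\{R(\tau)-R_B\}=-\lambda\eta_B^2/3.$$
3. *If $\bar\beta^\top P_k\bar\beta/\|\bar\beta\|^2\ne\operatorname{tr}(P_k\Sigma)/\operatorname{tr}\Sigma$ for some $k$, then $R(\infty)<R_B$.*

Part 3 is possible because different eigenspaces of $\Lambda$ forget early iterations at different speeds. A single schedule can therefore give each of them its own effective kernel.

By contrast, a fixed bandwidth costs an additional logarithmic factor. For a regular kernel, put
$$W=\int\frac{-K'(u)}{u}\,du.$$
Integration by parts shows that the weight of $K_h$ satisfies
$$a=h^2/W,\qquad m=3UW\,a^2.\tag{4}$$

**Proposition 1.** *Let $K$ be regular and $h\asymp n^{-1/7}$. If $T$ iterations with $K_h$ give $\mathrm{MSE}_n=O(n^{-4/7})$, then $T\ge(2/7-o(1))\,W\log n/(\lambda h^2)$.*

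Hence Biweight IRLS at its optimal bandwidth needs at least order $n^{2/7}\log n$ iterations. Annealed Epanechnikov IRLS attains $(1+\delta)R_Bn^{-4/7}$ in $O(n^{2/7})$ iterations for every $\delta>0$. Under the condition of part 3, it is both faster and strictly more accurate.

## IV. Speed Limit of IRLS

### A. Data-Dependent Schedules

For budgets below $n^{2/7}$, we can allow the schedule to be chosen in any way. Define
$$\Gamma=\inf\Big\{\Big\|\int_0^\infty\alpha(s)e^{-s\Lambda}g\,ds\Big\|:\ \alpha>0,\ \int_0^\infty\frac{ds}{\alpha(s)}\le1,\ \int_0^\infty\alpha e^{-\lambda s}ds<\infty\Big\}.$$
The Cauchy–Schwarz inequality gives $\int\alpha e^{-\lambda s}ds\ge4/\lambda^2$, with equality for $\alpha=(2/\lambda)e^{\lambda s/2}$. Hence $\Gamma>0$ by (A3), and $\Gamma=4\|g\|/\lambda^2$ when $\Lambda=\lambda I$.

**Theorem 4.** *Let $(\log n)^4\le T=o(n^{2/7})$, let $K$ be regular, and let $\delta>0$.*

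1. *There are deterministic $K$-schedules of length $T$ such that, with probability tending to one, all initial points with $\|\theta_0-\tilde\theta\|\le r$ give*
$$\|\theta_T-\tilde\theta\|\le(1+\delta)\frac{UW\,\Gamma}{2T}.$$
2. *There are deterministic initial points in this ball for which the following holds with probability tending to one. Simultaneously, all $K$-schedules of length at most $T$ end with error at least $(1-\delta)UW\Gamma/(2T)$, and all schedules of length at most $T$ end with error at least $(1-\delta)\,3\Gamma/(10T)$.*

In this regime, the number of iterations needed for a given error is proportional to $UW$. By (3), (4) and Jensen's inequality, $UW\ge3/5$, with equality only for the Epanechnikov kernel. This is the classical fact that the uniform distribution has the least kurtosis among symmetric unimodal distributions. Table I lists some values.

**Table I.** The computational criterion $UW$.

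| Kernel | $U$ | $W$ | $UW$ | Relative number of iterations |
|---|---|---|---|---|
| Epanechnikov | $1/5$ | $3$ | **0.600** | **1.000** |
| Cosine | $1-8/\pi^2$ | $3.382$ | 0.641 | 1.068 |
| Biweight | $1/7$ | $5$ | 0.714 | 1.190 |
| Triweight | $1/9$ | $7$ | 0.778 | 1.296 |
| Gaussian (MEM) | $1$ | $1$ | 1.000 | 1.667 |
| Logistic | $\pi^2/3$ | $0.426$ | 1.402 | 2.337 |

The two regimes agree where they meet. Substituting $\eta^2=3\alpha/\tau$ in Definition 2 makes the bias proportional to $1/\tau$ and the variance proportional to $\tau^{3/2}$. Hence $\tau^2R(\tau)\to(3\Gamma/10)^2$ as $\tau\to0$.

### B. Arbitrary Kernels and Bandwidths

One may ask whether the limit can be broken by very large or very small bandwidths, or by unbounded weights such as that of the Laplace kernel. For a skewed location model it cannot.

**Theorem 5.** *Let $X\equiv1$, $\mathrm E|\varepsilon|<\infty$, and $f(u)\ge f(-u)$ for all $u>0$. Let $T\to\infty$ with $T=o(n^{2/7})$, and fix $c_0,\delta>0$. With probability tending to one,*
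$$\min_{t\le T}(\theta_t-\tilde\theta)\ge(1-\delta)\frac{3\Gamma}{10T}$$
*holds for all $\theta_0\ge\tilde\theta+c_0$ and all sequences of QM kernels and bandwidths, admissible or not, for which the updates are defined.*

## V. Examples

The numbers in this section are evaluations of the formulas above, not simulation results.

*Location model.* For the Gumbel density $f(u)=\exp(-u-e^{-u})$, we have $\lambda=g=1$ and $\Gamma=4$. In the regime of Theorem 4, the least error is asymptotically $1.2/T$, while the best annealed Gaussian MEM gives $2/T$. Theorem 5 covers the start at the sample mean.

*A simple schedule.* Let $\Lambda=\lambda I$. The path $\eta(s)=\eta_0e^{\lambda s/10}$ corresponds to the rule $h_t^2=15/(\lambda t)$. Its value $J$ is (1) with $\eta=\eta_0$, $U=1/4$ and $V=300/299$. At the best stopping time this equals $1.047R_B$. The exact maximizers for the Epanechnikov and Gaussian kernels give $1.088R_B$ and $1.120R_B$ [1].

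*Two groups.* Let $X$ be the indicator vector of one of two groups, and suppose that the groups have different values of $-f''(0)/f(0)$. The condition in Theorem 3(3) then says that they have different optimal bandwidths.

## VI. Conclusion

We have determined the exact trade-off between the MSE of MLR and the number of IRLS iterations (Theorem 1). The annealed Epanechnikov kernel attains it at every budget and is strictly faster than the usual smooth kernels (Theorem 2). In the limit of large budgets it loses nothing in accuracy to the Biweight kernel (Theorem 3). We have also shown that order $n^{2/7}$ iterations are necessary, and that $UW$ measures the cost of a kernel below that budget (Theorems 4 and 5).

The lower bounds concern the update (2), and they do not apply to Newton-type or extrapolated updates. The upper bounds assume an initial point in a fixed neighborhood of $\tilde\theta$. Like the optimal bandwidth in (1), the best path depends on $C$, $H$ and $b$.

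## Appendix

We write $L=\log n$ and $\rho=\rho_n$, and take $n$ large. The empirical and true distributions are $\mathbb P_n$ and $\mathbb P$. The constants in Appendix A depend only on $\mathbb P$.

IRLS is equivariant, so in Appendices A, B and E we replace $X$ by $QX$ and $\theta$ by $Q^{-1}\theta$, where $Q=C^{-1/2}$. In the new coordinates $C=I$, $g=b$, and $\Lambda$ is symmetric. We write $|\cdot|$ for the Euclidean and operator norms there, so that $|e^{-s\Lambda}|=e^{-\lambda s}$. The original norm is $\|z\|=|Qz|$. For a matrix-valued function, put $\|\Psi\|_2^2=\int\operatorname{tr}(Q\Psi(u)\Psi(u)^\top Q)\,du$. Finally, let
$$z=\theta-\tilde\theta,\qquad q=\frac{P_1g}{|P_1g|},\qquad \varphi_h(u)=\frac{u}{2h}\mathbb 1\{|u|\le h\},\qquad \xi_h=(\mathbb P_n-\mathbb P)[\varphi_h(\varepsilon)X].$$
By (3), $uw(u)=\int\varphi_h(u)\,d\nu$. We put $\xi(w)=\int\xi_h\,d\nu$.

### A. Expansion of IRLS, Uniformly over Schedules

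By (A2), there is a concave non-decreasing $\omega$ with $\omega(0+)=0$ and $\omega(u)\ge u$ such that $|f'''(u|x)-f'''(0|x)|\le\omega(|u|)$. By log-convexity of absolute moments, an admissible weight satisfies
$$a\le\rho^2,\qquad a^2\le m\le\rho^2a.\tag{5}$$

**Lemma 1.** *There are $r_0>0$ and events $E_n$ of probability at least $1-n^{-2}$ on which, for all admissible $w$ and all $|z|\le r_0$,*
$$z^+=e^{-a\Lambda}z+\frac m6g+\xi(w)+\Delta,\qquad |\Delta|\lesssim a|z|^2+m\,\omega(|z|+\rho)+n^{-1/3}|z|+n^{-3/5}.$$

*Proof.* With $d=X^\top z$, the update is $z^+=z+\hat C^{-1}\hat G$, where
$$\hat C=\mathbb P_n[w(\varepsilon-d)XX^\top],\qquad \hat G=\mathbb P_n[(\varepsilon-d)w(\varepsilon-d)X].$$
Expand $f(d+u|x)$ around $d$. The symmetry of $w$ and Jensen's inequality for $\omega$ give
$$\int uw(u)f(d+u|x)\,du=af'(d|x)+\frac m6f'''(0|x)+O\big(m\,\omega(|d|+\varrho(w))\big).\tag{6}$$
Since $f'(0|x)=0$, we also have $f'(d|x)=f''(0|x)d+O(d^2)$ and $\int w(u)f(d+u|x)\,du=f(0|x)+O(d^2+a)$.

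For the fluctuations we use Talagrand's inequality in the form of [15]. For a uniformly bounded, pointwise measurable class of VC type and any $\varsigma\ge n^{-1/2}$, it gives
$$\sup_{\mathbb P\phi^2\le\varsigma^2}|(\mathbb P_n-\mathbb P)\phi|\lesssim\varsigma\sqrt{L/n}+L/n$$
with probability at least $1-n^{-3}$. A union bound over dyadic $\varsigma$ gives an event $E_n$ on which $|(\mathbb P_n-\mathbb P)\phi|\lesssim\sqrt{\mathbb P\phi^2L/n}+L/n$ for the whole class.

We apply this, for $h>0$ and $|z|\le1$, to the entries of
$$\mathbb 1\{|\varepsilon-d|\le h\}XX^\top,\qquad \varphi_h(\varepsilon)X,\qquad\{\varphi_h(\varepsilon-d)-\varphi_h(\varepsilon)\}X.$$
These functions are bounded. Their subgraphs are semialgebraic of bounded complexity, so they form VC-subgraph classes. Their second moments are $O(h)$, $O(h)$ and $O(|z|)$, respectively. The last bound holds because $|\varphi_h|\le1/2$ and $\varphi_h$ has total variation $2$. Integrating against $\nu$, and using $w(0)=\int(2h)^{-1}d\nu$, we obtain on $E_n$
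$$\hat G=-a\Lambda z+\frac m6g+\xi(w)+O\Big(a|z|^2+m\,\omega(|z|+\varrho(w))+\sqrt{\tfrac{|z|L}n}+\tfrac Ln\Big),\tag{7}$$
$$\hat C=I+O\Big(|z|^2+a+\sqrt{\tfrac{w(0)L}n}+\tfrac{w(0)L}n\Big),\qquad |\xi(w)|\lesssim m^{1/8}\sqrt{\tfrac Ln}+\tfrac Ln.\tag{8}$$
Admissibility has not been used so far.

For admissible $w$ and small $r_0$, these estimates give
$$|\hat C^{-1}\hat G-\hat G|\lesssim(|z|^2+a+n^{-1/5})\big(a|z|+m+\sqrt{L/n}\big).$$
Also $|I-a\Lambda-e^{-a\Lambda}|\lesssim a^2$. All error terms are now within the stated bound, by (5) and the inequalities
$$n^{-1/5}a\le a^2+n^{-2/5},\qquad a\sqrt{L/n}\le\rho a^2+\frac{L}{n\rho},\qquad\sqrt{|z|L/n}\le n^{-1/3}|z|+Ln^{-2/3}.\qquad\square$$

For a schedule of length $T$, put
$$s_t=\sum_{j>t}a_j,\qquad \pi_t=e^{-\lambda s_t},\qquad B=\sum_{t=1}^T\pi_tm_t,$$
$$D=\frac16\sum_{t=1}^Tm_te^{-s_t\Lambda}g,\qquad N=\sum_{t=1}^Te^{-s_t\Lambda}\xi(w_t).$$
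Note that $|D|\lesssim B$ and $q^\top D=|P_1g|B/6$.

**Lemma 2.** *If $r_0$ is small enough, the following hold on $E_n$, uniformly over all schedules of length $T\le n^{3/10}$.*

1. *If $|z_0|\le r_0/2$, then $|z_t|\le e^{-\lambda(a_1+\dots+a_t)/2}|z_0|+O(\rho^2)$ for all $t$.*
2. *If $|z_0|\le\rho$, then*
$$z_T=e^{-s_0\Lambda}z_0+D+N+o\big(\pi_0|z_0|+B+n^{-2/7}\big).\tag{9}$$

*Proof.* For small $r_0$, Lemma 1 gives
$$|z_t|\le e^{-3\lambda a_t/4}|z_{t-1}|+\zeta_t,\qquad\zeta_t\lesssim m_t+|\xi(w_t)|+n^{-1/3}|z_{t-1}|+n^{-3/5}.\tag{10}$$
By (5) and (8), $\zeta_t\lesssim\rho^2a_t+n^{-1/3}$. The sums $\sum_{j\le t}a_je^{-3\lambda(a_{j+1}+\dots+a_t)/4}$ are bounded, and $Tn^{-1/3}\le n^{-1/30}\lesssim\rho^2$. Part 1 follows by induction, which also keeps $|z_t|\le r_0$.

In part 2 we thus have $|z_t|\lesssim\rho$. Let $M=\max_t\pi_t|z_t|$, and note that $\pi_t\le2\pi_{t-1}$. Squaring (10) gives
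$$|z_t|^2\le e^{-3\lambda a_t/2}|z_{t-1}|^2+O\big(\rho m_t+n^{-1/3}|z_{t-1}|+n^{-3/5}\big).$$
Multiply by $\pi_t$ and sum. Since $\pi_{t-1}-\pi_te^{-3\lambda a_t/2}\ge\lambda a_t\pi_t/4$, we obtain
$$\sum_t\pi_ta_t|z_{t-1}|^2\lesssim\rho(\pi_0|z_0|+B)+n^{-1/30}M+Tn^{-3/5}.$$
Hence the remainders in Lemma 1 satisfy
$$\sum_t\pi_t|\Delta_t|\lesssim\omega(\rho)(\pi_0|z_0|+B)+n^{-1/30}M+Tn^{-3/5}.\tag{11}$$

By (8) and Young's inequality, $|\xi(w_t)|\lesssim\sqrt L(m_t+n^{-4/7})$. Unrolling Lemma 1 up to each time $t$ and multiplying by $\pi_t$ therefore gives
$$M\lesssim\sqrt L\,(\pi_0|z_0|+B+Tn^{-4/7})+n^{-1/30}M.$$
We absorb the last term and substitute in (11). Since $1/30+4/7>3/5$, the result is $o(\pi_0|z_0|+B)+O(Tn^{-3/5})$. Finally, $Tn^{-3/5}\le n^{-3/10}=o(n^{-2/7})$. Unrolling Lemma 1 up to time $T$ proves (9). $\square$

We take $r$ so small that $\|z\|\le r$ implies $|z|\le r_0/2$.

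### B. Proofs of Theorem 1 and Proposition 1

*Step 1: relaxed paths.* Let $\psi_h(u)=\frac{3u}{2h^3}\mathbb 1\{|u|\le h\}$. Then $\int\psi_h\psi_{h'}=\frac32\max\{h,h'\}^{-3}$.

A *relaxed path* on $(0,S)$, where $S\le\infty$, is a measurable family $\mu=(\mu_s)$ of probability measures on $(0,\infty)$ with $\iint e^{-\lambda s}(h^2+h^{-2})\mu_s(dh)ds<\infty$. Put
$$\mathcal T(\mu)=\iint\frac3{h^2}\mu_s(dh)ds,\qquad\beta(\mu)=\iint\frac{h^2}{10}e^{-s\Lambda}g\,\mu_s(dh)ds,$$
$$\Psi_\mu=\iint e^{-s\Lambda}\psi_h\,\mu_s(dh)ds,\qquad J(\mu)=\|\beta(\mu)\|^2+\|\Psi_\mu\|_2^2.$$
For point masses $\mu_s$ at $\eta(s)$, these agree with Definition 2. To *complete* $\mu$ at a finite $S$ means to keep it on $(0,S)$ and use the point mass at $s$ for $s>S$. The added part has cost $3/S$, and its contributions to $\beta$ and $\Psi$ vanish as $S\to\infty$.

Every relaxed path on $(0,\infty)$ of finite cost satisfies
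$$J(\mu)\ge R(\mathcal T(\mu)).\tag{12}$$
To see this, cut $(0,\infty)$ into intervals of length $\delta$. On each interval $I$, use a quantile function to choose $\eta$ so that it maps Lebesgue measure on $I$ to $\int_I\mu_s\,ds$. The cost is unchanged. The matrix $e^{-s\Lambda}$ varies by $O(\delta e^{-\lambda s})$ on $I$, so $\beta$ and $\Psi$ change by $O(\delta)$. Letting $\delta\to0$ proves (12).

Multiplying a path by a constant shows that $R(\tau')\le R(\tau)\le(\tau'/\tau)^2R(\tau')$ for $\tau\le\tau'$. Thus $R$ is continuous.

*Step 2: the relaxed path of a deterministic schedule.* For $s\in I_t=[s_t,s_{t-1})$, let $\mu^n_s$ be the law of $n^{1/7}h$ under $h^2\nu_t(dh)/(3a_t)$. Direct calculation gives
$$\int_{I_t}\!\int\frac3{h^2}\,d\mu_s^n\,ds=n^{-2/7},\qquad\int_{I_t}\!\int\frac{h^2}{10}\,d\mu_s^n\,ds=\frac{n^{2/7}m_t}6,$$
$$\int_{I_t}\!\int\psi_h(n^{1/7}u)\,d\mu_s^n\,ds=n^{-2/7}uw_t(u).\tag{13}$$
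In particular, $\mathcal T(\mu^n)=Tn^{-2/7}$.

We have $N=(\mathbb P_n-\mathbb P)[\Phi(\varepsilon)X]$ with $\Phi(u)=\sum_te^{-s_t\Lambda}uw_t(u)$. Since $\int\varphi_h^2\lesssim h$ and $\int u^2\varphi_h^2\lesssim h^3$, the inequalities of Minkowski and Hölder give
$$\|\Phi\|_2\lesssim\sum_t\pi_tm_t^{1/8}\le B^{1/8}T^{7/8},\qquad\|u\Phi\|_2\lesssim B^{3/8}T^{5/8}.\tag{14}$$
The matrix $\mathrm E[f(u|X)XX^\top]$ is bounded and equals $I+O(u^2)$. Also $|\mathbb P[\Phi(\varepsilon)X]|\lesssim B$ by (6). Hence
$$n\mathrm E\|N\|^2\lesssim\|\Phi\|_2^2,\qquad n\mathrm E\|N\|^2=\|\Phi\|_2^2+O(\|u\Phi\|_2^2+B^2).\tag{15}$$

Now suppose that $T=O(n^{2/7})$ and $B=O(n^{-2/7})$. The remainder in (15) is $O(n^{1/7})=o(n^{3/7})$. Replacing $e^{-s_t\Lambda}$ by $e^{-s\Lambda}$ on $I_t$ makes an error $O(\rho^2\pi_t)$. So (13)–(15) give
$$n^{2/7}D=\beta(\mu^n)+o(1),\qquad n^{4/7}\mathrm E\|N\|^2=\|\Psi_{\mu^n}\|_2^2+o(1),$$
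and both quantities are bounded.

We have $\mathrm EN=0$. Moreover $|N|\lesssim T$ always, so the complement of $E_n$ contributes $o(n^{-4/7})$ to $\mathrm E\|D+N\|^2$. On $E_n$ the truncation of the loss is inactive when $|z_0|\le\rho$. Therefore (9) gives
$$n^{4/7}\,\mathrm E\min\{\|z_T\|^2,1\}=J(\mu^n)+o(1)\tag{16}$$
for any start, possibly random, such that $|z_0|\le\rho$ and $\pi_0|z_0|=o(n^{-2/7})$ uniformly on $E_n$.

*Step 3: lower bound.* Consider schedules of length at most $T_n$, along a subsequence on which $\mathrm{MSE}_n=O(n^{-4/7})$. From the start $z_0=\rho q$, (9), (14) and (15) give
$$q^\top z_T=(1+o(1))\Big(\pi_0\rho+\frac{|P_1g|}6B\Big)+O_P(B^{1/8}n^{-1/4})+o(n^{-2/7}).$$
The left side is $O_P(n^{-2/7})$. If $n^{2/7}(\pi_0\rho+B)$ tended to infinity along a further subsequence, the first term would dominate the others, which is a contradiction. Hence
$$\pi_0\rho+B=O(n^{-2/7}),\quad\text{and in particular }s_0\to\infty.\tag{17}$$
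Apply (16) with $z_0=0$, complete $\mu^n$ at $s_0$, and use (12). This gives $n^{4/7}\mathrm{MSE}_n\ge R(\tau+o(1))-o(1)$. The lower bound follows from the continuity of $R$.

*Step 4: a construction.* Call $\alpha$ *simple* if it is a positive step function on a bounded interval $[0,S)$ and a positive multiple of $s^2$ afterwards. Let $\alpha$ be simple with $\int ds/\alpha<1$, let $K$ be regular, and let $L^4\le T\le n^{3/10}$. By (4), a rescaling of $K$ is specified by its value of $a$. The largest admissible value is $a^*\asymp\rho^2$.

Working backward from $s_T=0$, set $a_t=\alpha(s_t)/T$ as long as this is at most $a^*$. These admissible iterations form the *main phase*. They cover an interval $[0,S_n)$ with $S_n\gtrsim\rho\sqrt T\ge T^{1/4}$.

Put $\alpha_n=\alpha(s_t)$ on $I_t$. The ratio $\alpha_n/\alpha$ is bounded above and away from zero, and it tends to $1$ almost everywhere. So the length of the main phase is
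$$T\int_0^{S_n}\frac{ds}{\alpha_n}=T\Big(\int_0^\infty\frac{ds}\alpha+o(1)\Big).$$
A fixed positive fraction of the budget remains, and we spend it beforehand with $a=a^*$. By Lemma 2(1), on $E_n$ the main phase then starts from $|z|\le\rho$, for every initial point in the ball of radius $r$. For the main phase, regarded as a schedule of its own,
$$\pi_0=e^{-\lambda S_n}=o(1/T),\qquad B=O(1/T),\qquad TD\to\frac{UW}2\int_0^\infty\alpha(s)e^{-s\Lambda}g\,ds,\tag{18}$$
by (4) and dominated convergence.

*Step 5: upper bound.* Take a path with $\mathcal T(\eta)\le\tau$. Multiply it by a constant slightly above $1$ and complete it at a large $S$. On $(0,S)$, clip it to a large compact subinterval of $(0,\infty)$ and approximate it by a step function. By dominated convergence, we can do this so that $J$ changes arbitrarily little and $\mathcal T(\eta)<\tau$.

Now apply Step 4 to the Epanechnikov kernel with $\alpha=\tau\eta^2/3$. The relaxed path of the main phase consists of the point masses at $(3n^{2/7}\alpha_n(s)/T_n)^{1/2}$, which tend to $\eta(s)$ almost everywhere. By (16), (18) and dominated convergence, $n^{4/7}\mathrm{MSE}_n\to J(\eta)$. This proves Theorem 1. $\square$

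*Proof of Proposition 1.* We may assume $T\le n^{3/10}$. Here $B=O(h^2)$ and $|N|\lesssim|\xi(w)|/a=O_P((nh^3)^{-1/2})$. Both are of order at most $n^{-2/7}$. With $z_0=\rho q$, (9) then forces $\rho\exp(-\lambda Th^2/W)=O(n^{-2/7})$. Take logarithms and use $\rho\ge1/L$. $\square$

### C. Proof of Theorem 2

We may assume that the lower limit is finite. Take $K$-schedules that attain it along a subsequence, so that (17) holds.

In (3), $\nu(dh)=-2h\,dw(h)$. By assumption, $\nu$ therefore has a density bounded away from zero on some interval. Each $\mu^n_s$ is the image of one fixed measure with this property under multiplication by a scale $\ell_n(s)$. The bound on the cost and (17) give $\int_0^1(\ell_n^2+\ell_n^{-2})\,ds=O(1)$.

By Markov's inequality, $\ell_n$ lies in a fixed compact subset of $(0,\infty)$ on at least half of $(0,1)$. Cover this compact set by finitely many short intervals and pass to a subsequence. We obtain $c>0$, an interval $I\subset(0,\infty)$, and sets $F_n\subset(0,1)$ of measure at least $c$, such that
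$$\mu^n_s\ge c\,\mathrm{Unif}(I)\qquad(s\in F_n).$$

The Gram matrices of $1,e^{-\lambda_1s},e^{-\lambda_2s},\dots$ in $L^2(F_n)$ are uniformly positive definite. Otherwise, compactness would give a nonzero linear combination whose $L^2(F_n)$ norms tend to zero along a subsequence. This is impossible, because such a combination has finitely many zeros in $[0,1]$.

Let $\chi_n$ be $1$ minus its projection in $L^2(F_n)$ onto the span of the $e^{-\lambda_ks}$, extended by zero outside $F_n$. By the bound on the Gram matrices, $\chi_n$ is uniformly bounded, and
$$\int\chi_ne^{-\lambda_ks}ds=0\ \text{ for all }k,\qquad\int\chi_n\,ds=\int\chi_n^2\,ds\ge c'>0.$$

Let $\gamma$ be the uniform distribution on the upper half of $I$ minus that on the lower half. For a small fixed $\delta>0$, the family $\mu^n_s+\delta\chi_n(s)\gamma$ is a relaxed path with the same $\beta$ and $\Psi$ as $\mu^n$. Its cost is smaller by at least a fixed positive amount, because $\int h^{-2}d\gamma<0$. Complete it at $s_0$. Then (12), (16) and the continuity of $R$ prove the theorem. $\square$

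### D. Proof of Theorem 3

We use the original coordinates. For a probability measure $\mu$, put $\mathsf M(\mu)=\int h^2d\mu$ and $\mathsf V(\mu)=\int(\int\psi_h\,d\mu)^2du$. A relaxed path enters $J$ only through the probability measures $\mu^{(k)}=\int\lambda_ke^{-\lambda_ks}\mu_s\,ds$:
$$J=\frac1{100}\Big\|\sum_k\mathsf M(\mu^{(k)})P_k\bar\beta\Big\|^2+\sum_k\operatorname{tr}(P_k\Sigma)\,\mathsf V(\mu^{(k)}).\tag{19}$$
Completing at $S\to\infty$ and using (12), we see that $R(\infty)\le J$ for every relaxed path on $(0,\infty)$, even one of infinite cost.

*Part 1.* Let $\mu_B(dh)=5h^4\eta_B^{-5}dh$ on $(0,\eta_B)$. Then
$$\int\psi_h(u)\,d\mu_B=\frac{15u}{4\eta_B^3}\Big(1-\frac{u^2}{\eta_B^2}\Big)_+,$$
which is minus the derivative of the Biweight kernel with bandwidth $\eta_B$. Thus $\mathsf M(\mu_B)=5\eta_B^2/7$ and $\mathsf V(\mu_B)=15/(7\eta_B^3)$. The constant relaxed path $\mu_B$ has $J=R_B$.

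*Part 2.* Let $F(\mu)=\mathsf M(\mu)^2\|\bar\beta\|^2/100+\mathsf V(\mu)\operatorname{tr}\Sigma$. This is a convex quadratic functional. The stationarity of (1) at $\eta_B$ gives $\mathsf M(\mu_B)\|\bar\beta\|^2/100=\frac94\eta_B^{-5}\operatorname{tr}\Sigma$.

With $x=h/\eta_B$, the inner product of $\psi_h$ and $\int\psi_{h'}d\mu_B$ is $\eta_B^{-3}(\frac{15}4-\frac94x^2)$ for $x\le1$, and $\frac32h^{-3}$ for $x>1$. Hence the first variation of $F$ at $\mu_B$ is, up to an additive constant,
$$j(h)=\frac{2\operatorname{tr}\Sigma}{\eta_B^3}\Big(\frac94x^2+\frac32x^{-3}-\frac{15}4\Big)\mathbb 1\{x>1\}.$$
This function vanishes on the support of $\mu_B$ and is strictly increasing beyond it. Convexity gives $F(\mu)-R_B\ge\int j\,d\mu$.

Let $\Lambda=\lambda I$, so that $J=F(\mu^{(1)})$. If $\mathcal T(\eta)\le\tau$, the set $\{s:\eta(s)\le(1+\delta)\eta_B\}$ has measure at most $(1+\delta)^2\eta_B^2\tau/3$. Therefore, for every $\delta>0$,
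$$R(\tau)-R_B\ge j\big((1+\delta)\eta_B\big)\exp\{-(1+\delta)^2\lambda\eta_B^2\tau/3\}.$$

Conversely, the path $\eta_B(1-e^{-\lambda s})^{1/5}$ has $\mu^{(1)}=\mu_B$. Replace it by $\eta_Be^{\lambda(s-S)/4}$ for $s>S$. The cost becomes $3S/\eta_B^2+O(1)$, and $\beta$ and $\Psi$ change by $O(e^{-\lambda S})$. Hence $R(\tau)-R_B=O(e^{-\lambda\eta_B^2\tau/3})$.

*Part 3.* Choose a signed measure $\gamma$ of total mass zero with $|\gamma|\le\mu_B$ and $\int h^2d\gamma\ne0$. Let $A\neq0$ be the derivative of the first term of $F$ at $\mu_B$ in the direction $\gamma$. Since $\int j\,d\gamma=0$, the derivative of the second term is $-A$.

By linear independence, there is a bounded $\chi$ with $\int\lambda_le^{-\lambda_ls}\chi\,ds=\mathbb 1\{l=k\}$ for all $l$. For small $\delta$ of either sign, $\mu_s=\mu_B+\delta\chi(s)\gamma$ is a relaxed path, and only $\mu^{(k)}$ depends on $\delta$. By (19),
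$$\frac{dJ}{d\delta}\Big|_{\delta=0}=A\Big(\frac{\bar\beta^\top P_k\bar\beta}{\|\bar\beta\|^2}-\frac{\operatorname{tr}(P_k\Sigma)}{\operatorname{tr}\Sigma}\Big)\ne0.$$
So $J<R_B$ for some $\delta$. $\square$

### E. Proof of Theorem 4

*Part 1.* As in Step 5 of Appendix B, simple functions with $\int ds/\alpha<1$ approach the infimum $\Gamma$. Use the schedule of Step 4. Since $Tn^{-4/7}=o(1/T)$, (14) and (15) give
$$N=O_P\big(B^{1/8}(Tn^{-4/7})^{7/8}\big)=o_P(1/T).$$
The claim follows from (9) and (18).

*Part 2.* We first bound $N$ for all schedules at once. For a VC-subgraph class with envelope $\bar\phi$, one has $\mathrm E\sup|(\mathbb P_n-\mathbb P)\phi|\lesssim\sqrt{\mathbb P\bar\phi^2/n}$ [16, Theorems 2.6.7 and 2.14.1]. Thus $\mathrm E\sup_{h'\le h\le2h'}|\xi_h|\lesssim\sqrt{h'/n}$. Summing over $h'=2^kn^{-1/7}$, $k\in\mathbb Z$, shows that
$$Z=\sup_{h>0}\frac{|\xi_h|}{n^{-4/7}+n^{-3/7}h}\quad\text{satisfies}\quad\mathrm EZ\lesssim\sum_k\frac{2^{k/2}}{1+2^k}<\infty.\tag{20}$$
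By Hölder's inequality, every schedule of length at most $T$ has
$$|N|\lesssim Z\big\{Tn^{-4/7}+B^{1/4}(Tn^{-4/7})^{3/4}\big\}=o_P(1)\,(B+1/T),\tag{21}$$
where the $o_P(1)$ factor does not depend on the schedule.

Take $z_0=\rho q$ and put $y=\pi_0\rho q+D$. Then $\|y\|\asymp\pi_0\rho+B$, the lower bound coming from $q^\top y$. We claim that, for fixed $\kappa>0$ and uniformly over schedules with $m_t\ge\kappa a_t^2$ for all $t$,
$$\|y\|\ge(1-o(1))\frac{\kappa\Gamma}{6T}.\tag{22}$$

We may assume $\pi_0\rho+B=O(1/T)$, since otherwise (22) is immediate. Then $s_0\to\infty$ uniformly. Define
$$\alpha(s)=\frac{m_t}{a_t}\quad(s\in I_t),\qquad\alpha(s)=\frac{3\lambda\rho}{|P_1g|}e^{\lambda(s-s_0)/2}\quad(s\ge s_0).$$
Then
$$\int_0^\infty\frac{ds}\alpha=\sum_t\frac{a_t^2}{m_t}+O(1/\rho)\le\frac T\kappa+o(T).$$
The integral of $\frac16\alpha(s)e^{-s\Lambda}g$ over $(0,s_0)$ is $D+O(\rho^2B)$. Its integral over $(s_0,\infty)$ is $\pi_0\rho\,(q+o(1))$, because $s_0\to\infty$ suppresses the eigenspaces other than the first. So the whole integral is $y+o(1/T)$. By homogeneity and the definition of $\Gamma$, its norm is at least $\Gamma/(6\int ds/\alpha)$. This proves (22).

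By (9), (21) and (22), $z_T=y+o_P(1)\|y\|$ uniformly over schedules. Take $\kappa=3UW$ for $K$-schedules and $\kappa=9/5$ for general schedules. $\square$

### F. Proof of Theorem 5

We use the original coordinates and divide $\hat G$ and $\hat C$ by $f(0)$, so that (7) and (8) keep their form. The assumptions give $g>0$. Put $k=5\lambda^2/(6g)=10/(3\Gamma)$.

Let $M_h(z)$ be the mean of those $\varepsilon_i$ that lie in $[z-h,z+h]$, when there are any. It is non-decreasing in $z$. The weight of any QM kernel is a superposition of the indicators $\mathbb 1\{|u|\le h\}$. So each update either leaves $z$ unchanged or is a weighted average of values $M_h(z)$.

Fix $k'>k$, and define $y_{t+1}=y_t-k'y_t^2$ from a small constant $y_0\in(0,c_0]$. Then $y_T\sim1/(k'T)\gg n^{-2/7}$. It suffices to show that, with probability tending to one,
$$M_h(z)\ge y-k'y^2\qquad\text{for all }y\in[y_T,y_0],\ z\ge y,\ h>0.\tag{23}$$
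Indeed, induction then gives $z_t\ge y_t$ for $t\le T$, and $k'$ may be taken arbitrarily close to $k$. We consider three ranges of $h$, with a small constant $h_0$.

*Case $h\le n^{-4/7}$.* Here $M_h(z)\ge z-h\ge y-o(y^2)$.

*Case $n^{-4/7}<h\le h_0$.* Given $\delta'>0$, choose $h_0$ and $y_0$ small. Apply (7), (8) and (20) at the point $y$. Young's inequality gives $Zn^{-3/7}h\le\delta'h^4+O_P(n^{-4/7})$, and we have $\sqrt{yL/n}=o(y^2)$. Hence, uniformly in $h$ and $y$, $\hat C\ge1-\delta'$ and
$$\hat G\ge-(1+\delta')\frac{\lambda yh^2}3+(1-O(\delta'))\frac{gh^4}{30}-o_P(y^2)\ge-(1+O(\delta')+o_P(1))\,ky^2.$$
The last step minimizes over $h^2$. Since $M_h(z)\ge M_h(y)=y+\hat G/\hat C$, (23) holds when $\delta'$ is small.

*Case $h>h_0$.* The function
$$h\mapsto\mathrm E[\varepsilon\mathbb 1\{|\varepsilon|\le h\}]=\int_0^hu\{f(u)-f(-u)\}\,du$$
is positive and non-decreasing. By the uniform law of large numbers, there is $c(h_0)>0$ such that $\inf_{h>h_0}M_h(0)\ge c(h_0)$ with probability tending to one. Taking $y_0\le c(h_0)$ gives $M_h(z)\ge M_h(0)\ge y$. $\square$
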